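# Regret-optimal control with an unknown disturbance channel

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider dynamic regret in linear time-varying systems. The regret-optimal controller of Goel and Hassibi must be given, in advance, the matrices $B_{w,t}$ through which all future disturbances will enter. We determine what this knowledge is worth. For every system with $n$ states and horizon $T$, we construct a single linear causal controller whose worst-case regret is within a factor $O(\Lambda)$ of optimal for all sequences $\{B_{w,t}\}$ simultaneously, where
$$\Lambda(n,T)=\log T\cdot\log\Big(1+\frac{\min\{n,T\}}{\log T}\Big).$$
We prove a matching lower bound for all $n$ and $T$, which holds even for nonlinear, randomized controllers that see $B_{w,t}$ at time $t$. Over long horizons the price is therefore $\Theta(n)$, whereas the $H_2$-optimal controller can lose a factor approaching $4n^2$. The upper bound needs no stability assumption and extends to control with predictions or delay.

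## 1 Introduction

A controller is usually designed against a model of the disturbances it will face. In $H_2$ control the model is stochastic, and in $H_\infty$ control it is adversarial. Goel and Hassibi (2020a) proposed to compete instead with the best sequence of control actions in hindsight. For the system
$$x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t$$
with quadratic costs, they found the causal controller whose regret is at most $\gamma^2\|w\|^2$ with the smallest possible $\gamma$. It plays the $H_2$-optimal action plus a linear correction built from past disturbances.

This design still contains a disturbance model. The sequence $\{B_{w,t}\}$, which we call the *channel*, specifies when, in which directions, and how strongly the system can be disturbed. The $H_2$ action does not need to know the future channel, but the correction does. In a changing environment this information may be unavailable, and a wrong guess can increase regret by an arbitrarily large factor (Section 2.3).

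In this paper we ask whether one controller can be nearly regret-optimal for every channel at once. Such a controller observes only the products $d_t=B_{w,t}w_t$. It must compete with the regret-optimal controller for every possible explanation of what it has seen.

### 1.1 Contributions of this paper

Our main result is that the best achievable factor, in the worst case over systems, is $\Theta(\Lambda(n,T))$ (Theorems 5 and 7). The best earlier guarantees we know are those that existing operator inequalities imply for the $H_2$-optimal controller. Up to constants, the comparison is as follows.

| | $n\le\log T$ | $\log T\le n\le T$ | $n\ge T$ |
|---|---|---|---|
| $H_2$ guarantee | $n^2$ | $\log^2T$ | $\log^2T$ |
| Optimal factor | $n$ | $\log T\,\log(1+n/\log T)$ | $\log^2T$ |

Our controller is again the $H_2$ action plus a linear correction, and it is computed by semidefinite programs of polynomial size. It rests on a version of Arveson's distance formula in which one causal completion of a matrix serves all block-diagonal rescalings of its columns (Theorem 4).

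We also show that a factor of nearly $n$ is unavoidable even when $A_t$, $B_{u,t}$ and the stage costs are constant (Theorem 8). The upper bound is unchanged under any amount of lookahead or delay (Theorem 6).

### 1.2 Related work

**Regret-optimal control.** Sabag et al. (2021) reduced the time-invariant problem to a Nehari problem, and Section 2 is the finite-horizon form of their reduction. Didier et al. (2022) gave a semidefinite formulation, and Sabag et al. (2022) allowed a prescribed weight on the disturbance. These regret designs take the channel or weight as an input. Sabag et al. (2022) also note that the optimal competitive ratio does not depend on an invertible $B_w$; that guarantee is relative to the offline cost, rather than the optimal regret. Fiechtner and Blanchet (2026) study regret under drifting disturbance distributions.

**Adaptivity in online learning.** Gradu et al. (2020) and Minasyan et al. (2022) control changing dynamics while competing with parametric policy classes. Our goal is closer in spirit to that of Duchi et al. (2011), who compete with the best norm in hindsight. Here the norm may change at every timestep.

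**Triangular operators.** The $H_2$-optimal controller corresponds to triangular truncation, so it loses at most $O(\log^2T)$ (Kwapień and Pełczyński, 1970). Chen (2026) recently proved a matrix-weighted Hardy inequality with sharp constant $2n$, a time-varying analog of a bound of Glover (1984). Applied to step functions, it bounds the loss by $4n^2$. These results concern one fixed completion, while we choose the completion.

Our proofs borrow dyadic chaining from the Rademacher–Menshov theorem, and determinant doubling as used by Abbasi-Yadkori and Szepesvári (2011). Our main lower bound uses the Hilbert matrix, the classical extremal example for triangular truncation.

## 2 Preliminaries

Let $T\ge2$ and $x_0=0$. For $t=0,\dots,T-1$, the state $x_t\in\mathbb R^n$ evolves as
$$x_{t+1}=A_tx_t+B_{u,t}u_t+d_t,\qquad d_t=B_{w,t}w_t.$$
The dimensions of $u_t$ and $w_t$ are arbitrary. With $Q_t\succeq0$ and $R_t\succ0$, define
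$$\operatorname{cost}(d,u)=x_T^\top Q_Tx_T+\sum_{t=0}^{T-1}\big(x_t^\top Q_tx_t+u_t^\top R_tu_t\big),$$
$$\operatorname{regret}=\operatorname{cost}(d,u)-\min_{u'}\operatorname{cost}(d,u').$$
The *plant* $\{A_t,B_{u,t},Q_t,R_t\}$ is known. We write the channel as $B=\operatorname{diag}(B_{w,t})$, so that $d=Bw$. Let $\gamma(B)$ be the smallest $\gamma$ such that some policy, which knows $B$ and chooses $u_t$ from $w_0,\dots,w_t$, has regret at most $\gamma^2\|w\|^2$ for all $w$.

**Problem 1 (Universal control problem).** Given a plant and a factor $K$, find a policy that chooses $u_t$ from $d_0,\dots,d_t$ and satisfies
$$\operatorname{regret}\le K\,\gamma(B)^2\|w\|^2\qquad\text{for all }B\text{ and }w.$$

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

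### 2.1 The optimal noncausal controller

Set $P_T=Q_T$ and
$$H_t=R_t+B_{u,t}^\top P_{t+1}B_{u,t},\quad \bar A_t=A_t-B_{u,t}H_t^{-1}B_{u,t}^\top P_{t+1}A_t,\quad P_t=Q_t+A_t^\top P_{t+1}\bar A_t.$$
Any control action can be written as the $H_2$ action plus a correction:
$$u_t=-H_t^{-1}B_{u,t}^\top P_{t+1}(A_tx_t+d_t)+H_t^{-1/2}v_t.\tag{1}$$
The sequence $u$ is causal exactly when $v$ is. The next identity follows from the known form of the offline optimum (Goel and Hassibi, 2020b; Foster and Simchowitz, 2020).

**Lemma 1.** *The regret equals $\|v+Nd\|^2$, where $N_{t,s}=0$ for $s\le t$ and*
$$N_{t,s}=H_t^{-1/2}B_{u,t}^\top\bar A_{t+1}^\top\cdots\bar A_s^\top P_{s+1}\qquad(s>t).$$

*Proof.* By backward induction, the offline cost-to-go is $x^\top P_tx+2p_t^\top x+\text{const}$, where $p_T=0$ and $p_t=\bar A_t^\top(P_{t+1}d_t+p_{t+1})$. Completing the square in $u_t$ shows that the action (1) exceeds the minimum in the Bellman equation by $\|v_t+H_t^{-1/2}B_{u,t}^\top p_{t+1}\|^2$. These excesses sum to the regret. ∎

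### 2.2 Causal completions

Suppose each row and column of a matrix $M$ carries an integer label, its time. A matrix is *causal* if an entry vanishes whenever its column label exceeds its row label. The *corner* of $M$ at $t$ consists of the rows with labels less than $t$ and the columns with labels at least $t$. Let $\|M\|_{\rm H}$ be the largest operator norm of a corner.

**Theorem 2 (Arveson, 1975).** $\min_{X\text{ causal}}\|M+X\|=\|M\|_{\rm H}$.

It follows that
$$\gamma(B)=\|NB\|_{\rm H}.\tag{2}$$
Indeed, Theorem 2 supplies a linear policy at this level. Conversely, if $w$ vanishes before time $t$, then $w$ and $-w$ produce the same $v_0,\dots,v_{t-1}$. For one of the two signs, the regret is at least the squared norm of the corner applied to $w$.

Notice also that every corner of $N$ factors through $\mathbb R^n$, and so has rank at most $n$.

### 2.3 A misspecified channel

Take a scalar plant with $T=3$, $A_t=R_t=1$, $(Q_0,\dots,Q_3)=(0,0,0,1)$ and $(B_{u,t})=(1,\eta,0)$. Then $N_{t,s}=\nu_t$ does not depend on $s>t$, and $\delta=\nu_1/\nu_0$ tends to zero with $\eta>0$.

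For the channel $(0,\delta,1)$, a linear causal policy maps $(w_1,w_2)$ to the first two entries of $v+Nd$ by a matrix
$$\nu_0\begin{bmatrix}\delta&1\\ z&\delta\end{bmatrix}.$$
By (2), the optimal norm equals the norm of the first row. Optimality therefore forces the rows to be orthogonal, so $z=-1$.

If the true channel is $(0,\delta,0)$, this policy has regret at least $\nu_0^2$ on $w=(0,1,0)$, while $\gamma(B)^2=\nu_0^2\delta^2$. It loses a factor of at least $\delta^{-2}$.

## 3 The universal controller

Our approach is to collect the disturbances in buffers, one for each time interval. The total energy of the buffers will be at most $\gamma(B)^2\|w\|^2$, whatever the channel. When a buffer's interval ends, we treat its content as a new disturbance entering through a channel of our own choosing. Since that channel is known, Theorem 2 applies to it.

Let $\Phi_2,\dots,\Phi_T$ be $n\times n$ contractions. Put $\Phi_{a,b}=\Phi_{a+1}\cdots\Phi_b$, with $\Phi_{a,a}=I$. A *schedule at level $K$* assigns to each integer interval $J=[a,b]\subseteq[1,T]$ a weight $\rho_J\ge0$ and an $n\times n$ matrix $F_J$ such that, for all $t$,
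$$\sum_{J\ni t}\sqrt{\rho_J}\,\Phi_{t,b}F_J\Phi_{a,t}=I,\qquad
\sum_{J\ni t}\rho_J\le1,\qquad
\sum_{J:\,b\ge t}\Phi_{t,b}F_JF_J^\top\Phi_{t,b}^\top\preceq KI.\tag{3}$$
The main technical step is the following theorem, which we prove in Appendix A.

**Theorem 3.** *If $n\le T$, every sequence of contractions has a schedule at level $C\Lambda(n,T)$.*

Now let $M$ be any matrix with row labels in $[0,T-1]$ whose corners have rank at most $n$. We seek one causal completion that is good for every $MB$, where $B$ is block diagonal with respect to the column labels.

Columns with labels at most $0$ can be cancelled by a causal matrix, and labels above $T$ can be lowered to $T$. We may thus assume that the block columns are $M_1,\dots,M_T$. Suppose first that $n\le T$.

Let $\Pi_t$ be the projection onto the rows with labels less than $t$. Let $\mathcal R_t$ be the column space of $\Pi_t[M_t\ \cdots\ M_T]$. Choose an orthonormal basis of $\mathcal R_t$ and pad it with zero columns to form a matrix $O_t$ with $n$ columns. Since $\Pi_{t-1}\mathcal R_t\subseteq\mathcal R_{t-1}$, the contractions $\Phi_t=O_{t-1}^\top O_t$ satisfy, by induction,
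$$\Pi_tO_b=O_t\Phi_{t,b},\qquad O_a^\top M_t=\Phi_{a,t}O_t^\top M_t\qquad(a\le t\le b).\tag{4}$$

Take a schedule at level $K$ for these contractions, and define the buffers $z=Ld$ by
$$z_J=\sqrt{\rho_J}\,O_a^\top\sum_{t\in J}M_td_t.$$
Because $O_a^\top=O_a^\top\Pi_a$, this expression involves only the corner at $a$. For $d=Bw$ we obtain
$$\|z_J\|^2\le\rho_J\|MB\|_{\rm H}^2\sum_{t\in J}\|w_t\|^2.$$
The second condition in (3) then gives $\|LB\|\le\|MB\|_{\rm H}$.

Let $\tilde M$ have one block column $O_bF_J$, with label $b$, for each $J$. By (4) and the third condition in (3), $\|\tilde M\|_{\rm H}^2\le K$. Theorem 2 provides a causal $\tilde X$ with $\|\tilde M+\tilde X\|^2\le K$. Define
$$X=(\tilde M+\tilde X)L-M.\tag{5}$$
The matrix $\tilde XL$ is causal, because $z_J$ is complete at time $b$. By (4) and the first condition in (3), block column $t$ of $\tilde ML$ satisfies
$$\Pi_t\sum_{J\ni t}\sqrt{\rho_J}\,O_bF_JO_a^\top M_t=O_tO_t^\top M_t=\Pi_tM_t.$$
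Hence $\tilde ML-M$ is causal, and so is $X$. Moreover, $\|(M+X)B\|^2\le K\|MB\|_{\rm H}^2$.

If $n>T$, we simply let $X$ cancel the causal part of $M$. Repeated bisection of $[0,T]$ splits $(M+X)B$ into $\lceil\log_2(T+1)\rceil$ layers. Each layer is a direct sum of submatrices of corners, so it has norm at most $\|MB\|_{\rm H}$. In this regime $\Lambda$ is of order $\log^2T$. Together, the two cases prove:

**Theorem 4.** *Let $M$ have row labels in $[0,T-1]$ and corners of rank at most $n$. There is one causal $X$ such that, for every block-diagonal $B$,*
$$\|(M+X)B\|^2\le C\Lambda(n,T)\,\|MB\|_{\rm H}^2.$$

Taking $M=N$, and using Lemma 1 and (2), we obtain our main result.

**Theorem 5.** *For every plant there is a causal matrix $X$, depending only on the plant, such that the controller*
$$u_t=-H_t^{-1}B_{u,t}^\top P_{t+1}(A_tx_t+d_t)+H_t^{-1/2}\sum_{s\le t}X_{t,s}d_s$$
*satisfies, for every channel $B$ and disturbance $w$,*
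$$\operatorname{regret}\le C\Lambda(n,T)\,\gamma(B)^2\|w\|^2\le Cn\,\gamma(B)^2\|w\|^2.$$

In particular, on any sequence $d$ the controller matches the best weighted-energy bound chosen in hindsight:
$$\operatorname{regret}\le C\Lambda(n,T)\inf_{\Omega_t\succ0}\ \gamma\big(\operatorname{diag}(\Omega_t^{1/2})\big)^2\sum_td_t^\top\Omega_t^{-1}d_t.$$

To compute $X$, use the variables $\rho_J$, $\sqrt{\rho_J}F_J$, and an upper bound on each $F_JF_J^\top$. By Schur complements, minimizing $K$ subject to (3) is a semidefinite program of size polynomial in $n$ and $T$. Finding $\tilde X$ is a second semidefinite program, and (5) then gives $X$.

### 3.1 Universal control with predictions and delay

For an integer $h$, allow $u_t$ to depend on the disturbances up to time $t+h$. Positive $h$ models predictions. Negative $h$ models an input delay, once each control is indexed by the time at which it acts. Let $\gamma_h(B)$ be the optimal level for a policy with this information that knows $B$.

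**Theorem 6.** *For every plant and every $h$, there is a linear policy that chooses $u_t$ from $\{d_s:s\le t+h\}$ and has regret at most $C\Lambda(n,T)\gamma_h(B)^2\|w\|^2$ for all $B$ and $w$.*

The factor does not depend on $h$, although the usual state augmentation would increase the dimension. The proof is in Appendix C.

## 4 Lower bounds

Call a policy *online* if it chooses $u_t$ from the plant and $\{B_{w,s},w_s:s\le t\}$. It may be nonlinear and randomized. Such a policy has more information than the controller of Theorem 5.

**Theorem 7.** *For all $n\ge1$ and $T\ge2$ there is a plant with the following property. For every online policy there are $B,w$ with $\gamma(B)\|w\|>0$ and*
$$\mathbb E\operatorname{regret}\ge c\,\Lambda(n,T)\,\gamma(B)^2\|w\|^2.$$

The linear growth in $n$ does not require a time-varying plant.

**Theorem 8.** *For every $n$ and $\varepsilon>0$ there is a stable, time-invariant, single-input plant with $n$ states and a terminal cost such that, for all sufficiently large $T$:*

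1. *Theorem 7 holds with $(1-\varepsilon)n$ in place of $c\Lambda(n,T)$.*
2. *For some constant channel and some $w$, the $H_2$-optimal controller has regret at least $(1-\varepsilon)4n^2\gamma(B)^2\|w\|^2>0$.*

Both proofs are in Appendix B.

## 5 Conclusion

In the worst case over plants, advance knowledge of the disturbance channel is worth a factor $\Theta(\Lambda(n,T))$ in dynamic regret. A fixed linear controller attains this order, and nonlinearity, randomization and observing the channel online do not improve it.

We have not optimized the constants. It would be interesting to find the sharp constant in the long-horizon rate $\Theta(n)$, and to replace our semidefinite programs with Riccati recursions.

## References

- Y. Abbasi-Yadkori and C. Szepesvári. Regret bounds for the adaptive control of linear quadratic systems. *COLT*, 2011.
- W. Arveson. Interpolation problems in nest algebras. *J. Funct. Anal.* 20, 1975.
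- J. Chen. Hardy's inequalities with matrix weights. arXiv:2612.22148, 2026.
- A. Didier, J. Sieber and M. N. Zeilinger. A system level approach to regret optimal control. arXiv:2202.13763, 2022.
- J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2011.
- L.-B. Fiechtner and J. Blanchet. Regret-optimal linear-quadratic control under distributional drift. arXiv:2610.09220, 2026.
- D. J. Foster and M. Simchowitz. Logarithmic regret for adversarial online control. arXiv:2003.00189, 2020.
- K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Int. J. Control* 39, 1984.
- G. Goel and B. Hassibi. Regret-optimal control in dynamic environments. arXiv:2010.10473, 2020a.
- G. Goel and B. Hassibi. The power of linear controllers in LQR control. arXiv:2002.02574, 2020b.
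- P. Gradu, E. Hazan and E. Minasyan. Adaptive regret for control of time-varying dynamics. arXiv:2007.04393, 2020.
- S. Kwapień and A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Math.* 34, 1970.
- E. Minasyan, P. Gradu, M. Simchowitz and E. Hazan. Online control of unknown time-varying dynamical systems. arXiv:2202.07890, 2022.
- O. Sabag, G. Goel, S. Lale and B. Hassibi. Regret-optimal LQR control. arXiv:2105.01244, 2021.
- O. Sabag, S. Lale and B. Hassibi. Optimal competitive-ratio control. arXiv:2206.01782, 2022.

## Appendix A: Proof of Theorem 3

We first use duality to replace the matrix inequalities in (3) by one scalar inequality. We then build nested partitions of time and attach to each interval a matrix that retains the directions varying slowly on it. The schedule comes from the differences between these matrices on an interval and on its parent.

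### A.1 Duality

Conditions (3) are closed, and they imply $\rho_J\le1$ and $\|F_J\|^2\le K$. By compactness, it suffices to treat invertible contractions. Put
$$\Psi_t=\Phi_{1,t},\qquad U_t=\Psi_t\Psi_t^\top,\qquad E_J=\sqrt{\rho_J}\,\Psi_bF_J\Psi_a^{-1}.$$
Then $U_1\succeq\dots\succeq U_T\succ0$, and (3) becomes
$$\sum_{J\ni t}E_J=I,\qquad\sum_{J\ni t}\rho_J\le1,\tag{6}$$
$$\sum_{J:\,b\ge t}\rho_J^{-1}E_JU_aE_J^\top\preceq KU_t.\tag{7}$$
Here $\rho_J=0$ is allowed only if $E_J=0$, and the corresponding term is then zero.

**Proposition 9.** *Let $n\le T$, $Y_1\succ0$ and $Y_2,\dots,Y_T\succeq0$. Define*
$$\Sigma_t=\sum_{s\le t}Y_s,\qquad\mathcal E=\sum_t\operatorname{tr}(U_tY_t),\qquad\|E\|_J^2=\operatorname{tr}(\Sigma_bEU_aE^\top).$$
*There are $E_J,\rho_J$ satisfying (6) with $\sum_J\rho_J^{-1}\|E_J\|_J^2\le C_0\Lambda(n,T)\mathcal E$, where $C_0$ is an absolute constant.*

To deduce Theorem 3, set $K=2C_0\Lambda$. Consider all tuples of symmetric matrices that dominate the left sides of (7) for some solution of (6). They form a nonempty, upward-closed set, which is convex by Schur complements.

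If $(KU_t)_t$ lies outside this set, separation gives $Y_t\succeq0$, not all zero, such that every solution of (6) has
$$\sum_J\rho_J^{-1}\|E_J\|_J^2\ge K\mathcal E>0.$$
Applying Proposition 9 to $Y_1+\eta I,Y_2,\dots,Y_T$ gives a contradiction for small $\eta>0$. It remains to prove the proposition.

### A.2 Partitioning time

Fix $q=2^k$, where the integer $k\ge0$ is chosen at the end. For $\Delta\succeq0$ and $G\succ0$, let $\kappa(\Delta\mid G)$ be the sum of the $q$ largest eigenvalues of $G^{-1}\Delta$, or of all of them if there are fewer than $q$.

Call an interval *$\tau$-calm* if all $a\le b$ in it satisfy
$$\kappa(\Sigma_b-\Sigma_a\mid\Sigma_a+\tau U_b^{-1})\le1,\qquad
\kappa(U_a-U_b\mid U_b+\tau\Sigma_a^{-1})\le1.\tag{8}$$
Calmness passes to subintervals and to larger $\tau$. It implies
$$\Sigma_b\preceq2\Sigma_a+\tau U_b^{-1},\qquad U_a\preceq2U_b+\tau\Sigma_a^{-1}.\tag{9}$$

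Put $V_r=U_r-U_{r+1}$, with $U_{T+1}=0$. To an $n\times n$ matrix $E$ associate the block array
$$[E]_{s,r}=Y_s^{1/2}EV_r^{1/2}.$$
Finally, set $\tau_j=2^{-j}\mathcal E$ and $\ell=\lceil\log_2(nT)\rceil$.

**Lemma 10.** *There are successively finer partitions $\mathcal P_0,\dots,\mathcal P_\ell$ of $[1,T]$ into intervals such that $\mathcal P_0$ is trivial, $\mathcal P_\ell$ consists of singletons, every member of $\mathcal P_j$ is $\tau_j$-calm, and*
$$\sum_j\tau_j|\mathcal P_j|\le C(k+1)\mathcal E.$$

*Proof.* Since $\operatorname{tr}(U_t\Sigma_t)\le\mathcal E$ for all $t$, the whole interval is $\tau_0$-calm.

Let $\mathcal N$ equal $[I]$ on $s\le r$ and zero elsewhere. Its singular values $\sigma_1\ge\sigma_2\ge\cdots$, padded with zeros, satisfy $\sum_i\sigma_i^2=\mathcal E$.

Fix $\tau$, and cut $[1,T]$ from left to right into maximal $\tau$-calm intervals. Each cut gives a pair $a<b$ violating (8), and the ranges $(a,b]$ of these pairs are disjoint. Let $(a_i,b_i)$, $1\le i\le m$, be those that violate the first inequality, in order.

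Write $\mathcal N_S$ for the block rows of $\mathcal N$ indexed by $S$. For $(a,b)=(a_i,b_i)$, set
$$\mathcal G_i=\tau I+\mathcal N_{[1,a]}^\top\mathcal N_{[1,a]},\qquad
\mathcal D_i=\mathcal N_{(a,b]}^\top\mathcal N_{(a,b]}.$$
Let $F$ be the block column with entries $V_r^{1/2}U_b^{-1}$ for $r\ge b$ and zero otherwise. Then
$$F^\top\mathcal G_iF=\Sigma_a+\tau U_b^{-1},\qquad F^\top\mathcal D_iF=\Sigma_b-\Sigma_a.$$
The Courant–Fischer theorem gives $\kappa(\mathcal D_i\mid\mathcal G_i)>1$. Hence there is an orthogonal projection $\pi_i$ of rank at most $q$, supported on the block rows $(a_i,b_i]$, such that
$$\operatorname{tr}(\mathcal G_i^{-1}\mathcal N^\top\pi_i\mathcal N)>1.$$

Let $\mathcal A_i=\tau I+\mathcal N^\top(\pi_1+\dots+\pi_i)\mathcal N$. We have $\mathcal A_{i-1}\preceq\mathcal G_i$, and $\det(I+A)\ge1+\operatorname{tr}A$ for $A\succeq0$. Therefore $\det\mathcal A_i\ge2\det\mathcal A_{i-1}$. The sum of the $\pi_i$ is a projection of rank at most $qm$, so
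$$m\log2\le\sum_{i\le qm}\log(1+\sigma_i^2/\tau).$$
The terms with $\sigma_i^2\le\tau/(2q)$ contribute at most $m/2$. It follows that
$$m\le6\sum_{i:\ \tau<2q\sigma_i^2}\log(1+\sigma_i^2/\tau).$$
Reversing time and exchanging $U$ with $\Sigma$ transposes $\mathcal N$, and gives the same bound for the second inequality in (8).

Now put $\tau=\tau_j$, multiply by $\tau_j$, and sum over $j$. For each $i$, at most $k+1$ levels satisfy $\sigma_i^2\le\tau_j<2q\sigma_i^2$, and each has $\tau_j\log(1+\sigma_i^2/\tau_j)\le\sigma_i^2$. The levels with $\tau_j<\sigma_i^2$ contribute at most $\sum_j\sigma_i\sqrt{\tau_j}\le4\sigma_i^2$. Thus the numbers $m_j$ of cuts satisfy
$$\sum_j\tau_jm_j\le12(k+5)\mathcal E.$$
For $j<\ell$, let $\mathcal P_j$ use all cuts from levels at most $j$. Summing geometric series, and using $T\tau_\ell\le\mathcal E$ for the singletons, completes the proof. ∎

### A.3 Matrix estimates

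Say that $Z$ has *size* $(\tau,r)$ if $\|Z\|^2\le\tau$ and $\|Z\|_F^2\le\tau r$. Put $\psi(r)=\min\{r,\,1+r/q\}$. Then
$$\kappa(\Delta\mid G)\le1\ \text{ and }\ G^{1/2}Z\text{ has size }(\tau,r)
\quad\Longrightarrow\quad\|\Delta^{1/2}Z\|_F^2\le\tau\psi(r).\tag{10}$$
This follows from von Neumann's trace inequality. The $q$ largest eigenvalues of $G^{-1}\Delta$ sum to at most $1$, and each remaining one is at most $1/q$.

For $J=[a,b]$, define
$$S_\tau(J)=\tau(\tau I+U_b\Sigma_a)^{-1}.$$
Let $\theta_1,\dots,\theta_n>0$ be the eigenvalues of $U_b\Sigma_a$. Choose $Z$ with $U_b=ZZ^\top$ and $Z^\top\Sigma_aZ=\operatorname{diag}(\theta_i)$. In these coordinates we see that, for $\alpha,\beta\ge0$ and any real function $g$, the squared singular values of
$$(\Sigma_a+\alpha U_b^{-1})^{1/2}\,g(U_b\Sigma_a)\,(U_b+\beta\Sigma_a^{-1})^{1/2}$$
are
$$g(\theta_i)^2(\theta_i+\alpha)(\theta_i+\beta)/\theta_i.\tag{11}$$

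**Lemma 11.** *Let $J=[a,b]\subseteq J'=[a',b']$ and $\tau>0$. Define*
$$G=\Sigma_{a'}+\tau U_b^{-1},\qquad\tilde G=U_{b'}+\tau\Sigma_a^{-1},$$
$$\Gamma=S_\tau(J')-S_{\tau/2}(J),\qquad
\lambda=\log\frac{\det(\tau I+U_b\Sigma_a)}{\det(\tau I+U_{b'}\Sigma_{a'})}.$$
*Then $G^{1/2}\Gamma\tilde G^{1/2}$ has size $\big(9\tau,\ \lambda+\operatorname{tr}[S_\tau(J)-S_{\tau/2}(J)]\big)$.*

*Proof.* Write $\Gamma=\Gamma_1+\Gamma_2+\Gamma_3$, changing first $a'$ to $a$, then $b'$ to $b$, and then $\tau$ to $\tau/2$.

With $D=\tau U_{b'}^{-1}$, we have $\Gamma_1=\Xi D$, where $\Xi=(\Sigma_{a'}+D)^{-1}-(\Sigma_a+D)^{-1}$. The matrix inversion lemma gives
$$0\preceq\Xi\preceq D^{-1}-(\Sigma_a+D)^{-1}=(D+D\Sigma_a^{-1}D)^{-1}.$$
Consequently,
$$\Gamma_1\tilde G\Gamma_1^\top=\tau\,\Xi(D+D\Sigma_a^{-1}D)\Xi\preceq\tau\Xi.$$
Also $G\preceq\Sigma_{a'}+D$. The eigenvalues of $(\Sigma_{a'}+D)\Xi$ have the form $1-x_i$ with $0<x_i\le1$, and their sum is at most
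$$\lambda_1:=-\sum_i\log x_i=\log\frac{\det(\tau I+U_{b'}\Sigma_a)}{\det(\tau I+U_{b'}\Sigma_{a'})}.$$
Thus $G^{1/2}\Gamma_1\tilde G^{1/2}$ has size $(\tau,\lambda_1)$.

Apply the same argument to $\Gamma_2^\top$, with $U$ and $\Sigma$ exchanged, and use $G\preceq\Sigma_a+\tau U_b^{-1}$. This shows that $G^{1/2}\Gamma_2\tilde G^{1/2}$ has size $(\tau,\lambda-\lambda_1)$.

Finally, $\Gamma_3=g(U_b\Sigma_a)$, where
$$g(\theta)=\frac{\tau\theta}{(\theta+\tau)(2\theta+\tau)}\in[0,1],\qquad
g(\theta)^2\frac{(\theta+\tau)^2}{\theta}\le\tau g(\theta).$$
Since also $\tilde G\preceq U_b+\tau\Sigma_a^{-1}$, formula (11) shows that $G^{1/2}\Gamma_3\tilde G^{1/2}$ has size $(\tau,\operatorname{tr}\Gamma_3)$. The triangle inequality finishes the proof. ∎

### A.4 The construction

We regard intervals from different partitions as distinct. Fix $J=[a,b]\in\mathcal P_j$, and let $J'=[a',b']\in\mathcal P_{j-1}$ be its parent. For $j=0$ take $J'=J$. Put $\tau=2\tau_j$ and $\epsilon_j=\tau_j/q$, and define
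$$W_J=S_{\tau_j}(J)-S_{\epsilon_j}(J),\qquad
\beta_J=\operatorname{tr}[S_\tau(J)-S_{\epsilon_j}(J)]>0.$$
Let $G,\tilde G,\Gamma$ and $\lambda_J=\lambda$ be as in Lemma 11. Since $J'$ is $\tau$-calm,
$$\kappa(\Sigma_b-\Sigma_{a'}\mid G)\le1,\qquad\kappa(U_a-U_{b'}\mid\tilde G)\le1.$$
In particular, $\Sigma_b\preceq2G$ and $U_a\preceq2\tilde G$.

**Three bounds.** Lemma 11 and (10) give
$$\operatorname{tr}\big((\Sigma_b-\Sigma_{a'})\Gamma U_a\Gamma^\top\big)
+\operatorname{tr}\big(\Sigma_b\Gamma(U_a-U_{b'})\Gamma^\top\big)\le36\tau\psi(\lambda_J+\beta_J).\tag{12}$$

Next, $W_J=g(U_b\Sigma_a)$ with $0\le g(\theta)\le\tau_j/(\theta+\tau_j)$, so $g(\theta)^2(\theta+\tau)\le\tau g(\theta)$. Also $\operatorname{tr}W_J\le\beta_J$. Apply (11) with $(\alpha,\beta)=(\tau,0)$ and $(0,\tau)$, followed by (10), to get
$$\operatorname{tr}\big((\Sigma_b-\Sigma_{a'})W_JU_bW_J^\top\big)
+\operatorname{tr}\big(\Sigma_aW_J(U_a-U_{b'})W_J^\top\big)\le2\tau\psi(\beta_J).\tag{13}$$

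Finally, $\tau\ge2\epsilon_j$, and for all $\theta,\epsilon>0$,
$$\frac{\theta\epsilon}{(\theta+\epsilon)^2}\le2\Big(\frac{2\epsilon}{\theta+2\epsilon}-\frac{\epsilon}{\theta+\epsilon}\Big).$$
Formula (11) with $\alpha=\beta=0$ therefore gives
$$\|\Sigma_a^{1/2}S_{\epsilon_j}(J)U_b^{1/2}\|_F^2
=\sum_i\frac{\theta_i\epsilon_j^2}{(\theta_i+\epsilon_j)^2}
\le2\epsilon_j\beta_J\le\tau\psi(\beta_J).\tag{14}$$

**The matrix attached to an interval.** Call $\{(s,r):s\le b,\ r\ge a\}$ the *rectangle* of $J$, and $\{(s,r):s\le a,\ r\ge b\}$ its *core*. Then $\|E\|_J$ is the Frobenius norm of $[E]$ on the rectangle. On this rectangle, define
$$\mathcal K_J=[I-S_{\tau_j}(J)]+\mathbf 1_{\operatorname{core}(J)}[W_J].$$
Let $[Z_J]$ be the orthogonal projection of $\mathcal K_J$ onto the arrays of the form $[E]$. This determines $Z_J$ uniquely, because $\Sigma_b,U_a\succ0$. We claim that
$$\|\mathcal K_J-[Z_J]\|_F^2\le2\tau\psi(\beta_J).\tag{15}$$

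The projection is $\mathcal X\mapsto\mathsf P\mathcal X\mathsf Q$. Here $\mathsf P$ projects onto the column space of the block column $(Y_s^{1/2})_{s\le b}$, and $\mathsf Q$ projects onto the row space of the block row $(V_r^{1/2})_{r\ge a}$. For $\mathcal X=\mathbf 1_{\operatorname{core}(J)}[W_J]$, the squared error is at most
$$\|(I-\mathsf P)\mathcal X\|_F^2+\|\mathcal X(I-\mathsf Q)\|_F^2.$$
Since $I-\mathsf P$ annihilates $\mathbf 1_{r\ge b}[W_J]$, the first term is at most $\operatorname{tr}((\Sigma_b-\Sigma_a)W_JU_bW_J^\top)$. Similarly, the second is at most $\operatorname{tr}(\Sigma_aW_J(U_a-U_b)W_J^\top)$. Thus (13) proves (15).

**The differences.** For $j\ge1$, set
$$E_J=Z_J-Z_{J'},\qquad r_J=\lambda_J+\beta_J+\beta_{J'},\qquad\rho_J=\psi(r_J).$$
The rectangle of $J$ lies inside that of $J'$, and the core of $J'$ lies inside that of $J$. We bound $\mathcal K_J-\mathcal K_{J'}$ on two parts of the rectangle of $J$.

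- On the core of $J'$, it equals $[S_{\epsilon_{j-1}}(J')-S_{\epsilon_j}(J)]$. This is controlled by (14) for $J$ and $J'$.
- Elsewhere we have $s>a'$ or $r<b'$, and it equals $[\Gamma]+\mathbf 1_{\operatorname{core}(J)}[W_J]$. This is controlled by (12) and (13).

Adding the errors (15) for $J$ and $J'$, we obtain
$$\|E_J\|_J^2\le C\tau_j\rho_J.\tag{16}$$

For $j=0$, take $E_J=Z_J$ and $\rho_J=1$. By (9) and (11), the two terms of $\mathcal K_J$ have squared norms at most $4\sum_i\theta_i$ and $\sum_i\theta_i$. Hence $\|E_J\|_J^2\le9\mathcal E$.

For a singleton $J\in\mathcal P_\ell$, the core is the whole rectangle, so $Z_J=I-S_{\epsilon_\ell}(J)$. Attach to $J$ one more matrix, $S_{\epsilon_\ell}(J)$, with weight $1$. By the equality in (14), these matrices have total squared norm at most $Tn\epsilon_\ell\le\mathcal E$.

The matrices attached to the intervals containing any given $t$ now telescope to $I$. By (16) and Lemma 10, the sum over all attached matrices satisfies
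$$\sum\rho_J^{-1}\|E_J\|_J^2\le C(k+1)\mathcal E.\tag{17}$$

**The total weight at a time.** Fix $t$, and let $J_j=[a_j,b_j]\in\mathcal P_j$ contain it. Fix $i$, and let $\theta^{(j)}$ be the $i$-th largest eigenvalue of $U_{b_j}\Sigma_{a_j}$. This sequence is nondecreasing and ends at $\theta:=\theta^{(\ell)}$.

Apply the second inequality of (9) to $(t,b_j)$ and the first to $(a_j,b_j)$, using $\Sigma_t\preceq\Sigma_{b_j}$. This gives $\theta\le4\theta^{(j)}+3\tau_j$. Therefore
$$\sum_{j=1}^\ell\log\frac{\tau_{j-1}+\theta^{(j)}}{\tau_{j-1}+\theta^{(j-1)}}
\le\sum_{j=1}^\ell\frac{4(\theta^{(j)}-\theta^{(j-1)})}{\theta}\le4.$$
Summing over $i$ yields $\sum_j\lambda_{J_j}\le4n$.

Put $f_j=\tau_{j-1}/(\tau_{j-1}+\theta^{(j)})\in[0,1]$, with $\theta^{(j)}=\theta$ for $j>\ell$. Since $\epsilon_j=\tau_{j+k}$, the $i$-th eigenvalue contributes at most $f_j-f_{j+k+1}$ to $\beta_{J_j}$. Hence $\sum_j\beta_{J_j}\le(k+1)n$.

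It follows that $\sum_{j\ge1}r_{J_j}\le6(k+1)n$. The total weight at time $t$ is thus at most
$$\bar\rho=2+\min\big\{6(k+1)n,\ \ell+6(k+1)n2^{-k}\big\}.$$
Divide all weights by $\bar\rho$. Merge repeated intervals by adding their matrices and their weights, which does not increase the objective, by Cauchy–Schwarz. Now (6) holds, and by (17) the objective is at most $C(k+1)\bar\rho\,\mathcal E$.

If $n\le\ell$, take $k=0$, which gives $Cn\mathcal E$. Otherwise take $k=\lceil2\log_2(n/\ell)\rceil$. Then $\bar\rho\le C\ell$, and the objective is at most $C\ell\log(2n/\ell)\mathcal E$. Since $n\le T$ implies $\log_2T\le\ell\le3\log_2T$, both bounds are at most $C\Lambda(n,T)\mathcal E$. This proves Proposition 9 and Theorem 3. ∎

## Appendix B: Proofs of the lower bounds

### B.1 Proof of Theorem 7

Fix integers $k\ge1$ and $q\ge2$. We construct a plant with $kq$ states and horizon $4q^k$.

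Group the timesteps into $2q^k$ rounds of two steps each, numbered from zero. For each scale $0\le i<k$ and each multiple $t$ of $q^i$ with $0\le t<q^k$, create a *job* occupying the rounds $t\le s<t+q^{i+1}$. Assign the jobs of each scale cyclically to $q$ state coordinates, so that jobs sharing a coordinate do not overlap. Each coordinate has its own control input, and $R_t=I$.

In the first step of a job, its coordinate is overwritten by the control. In later steps the control has no effect, and the coordinate accumulates disturbances. Its square is charged once, after the job's last step. There are no other state costs.

The disturbance is scalar and acts only in the second step of each round; write $\omega_s$ for its value in round $s$. While a job is running, $\omega_s$ enters its coordinate with coefficient
$$\frac{\xi\,q^{i/2}}{s-t+q^i},$$
where $\xi=\pm1$ is a sign belonging to the job. If the job has control $u$ and receives total disturbance $y$, its cost is $u^2+(u+y)^2$ and its regret is $\frac12(2u+y)^2$.

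**The optimal regret is bounded.** Every corner of the map $\omega\mapsto y$ lies in a block formed by the jobs with $t\le\sigma$ and the rounds $s\ge\sigma$, for some $\sigma$. Only jobs with $t>\sigma-q^{i+1}$ contribute.

To such a job associate the integer interval $[x,x+q^i)$, where $x=\sigma-t+q^i$. Within a scale these intervals are disjoint and lie in $[q^i,q^{i+2})$. Each integer therefore belongs to at most two of them.

Put $h_z=\sum_{p\ge0}|\omega_{\sigma+p}|/(z+p)$. Every $z$ in a job's interval satisfies $z\le2x$, so the job's output in this block has square at most $4\sum_zh_z^2$, summed over its interval. Hilbert's inequality states that $\sum_{z\ge1}h_z^2\le\pi^2\|\omega\|^2$. Every corner thus has squared norm at most $8\pi^2$, and Theorem 2 gives $0<\gamma(B)^2\le4\pi^2$ for all choices of signs.

**Online policies have large regret.** Take $\omega_s=1$, with $w$ zero in the first step of each round, and choose the signs independently and uniformly. Each job has $|y|\ge q^{i/2}\log(q+1)$, and its control is chosen before its sign appears in the channel. There are $q^{k-i}$ jobs of scale $i$, so
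$$\mathbb E\operatorname{regret}\ge\tfrac12kq^k\log^2(q+1),\qquad\|w\|^2=2q^k.$$
Some fixed choice of signs therefore forces a factor of at least $k\log^2(q+1)/(16\pi^2)$.

**Choice of parameters.** Unused states and timesteps can be added freely, so we may assume $n\le T$. If $n<4$ or $T<64$, then $\Lambda$ is bounded. In that case the sign argument for (2), applied to any system with $\gamma(B)>0$, suffices.

Otherwise, let $L=\log_2(T/4)\ge4$.

- If $n\le4L$, take $q=2$ and $k=\lfloor n/4\rfloor$.
- If $n>4L$, take $q=\lfloor n/L\rfloor\le T/4$ and $k=\lfloor L/\log_2q\rfloor$.

In both cases $k\ge1$, $kq\le n$, $4q^k\le T$, and $k\log^2(q+1)\ge c\Lambda(n,T)$. ∎

### B.2 Proof of Theorem 8

Let $0<\delta<1$. For $1\le i\le n$, put $\alpha_i=1-\delta^i$ and $\beta_i=\sqrt{1-\alpha_i^2}$. With $\bar A=\operatorname{diag}(\alpha_i)$ and $b=\eta(\beta_1,\dots,\beta_n)^\top$, define
$$A=(I+bb^\top)\bar A,\quad B_u=b,\quad R=1,\quad Q=I-\bar A(I+bb^\top)\bar A,\quad Q_T=I.$$
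For small $\eta>0$, $A$ is stable and $Q\succ0$. Substitution shows that $P_t=I$, $\bar A_t=\bar A$ and $H_t=H:=1+\|b\|^2$.

Given signs $\xi_{i,s}$, let $B_{w,s}$ be the column with entries $\sqrt H\,\xi_{i,s}\beta_i/(\eta\alpha_i)$. Then
$$(NB)_{t,s}=\sum_i\beta_i^2\alpha_i^{s-t-1}\xi_{i,s}\qquad(s>t).$$
The corner at $\sigma$ is the product of the matrices $(\beta_i\alpha_i^{\sigma-1-t})_{t,i}$ and $(\xi_{i,s}\beta_i\alpha_i^{s-\sigma})_{i,s}$. Their $n\times n$ Gram matrices are bounded entrywise, in absolute value, by $\beta_i\beta_j/(1-\alpha_i\alpha_j)$. This bound is $1$ for $i=j$ and at most $2\delta^{|i-j|/2}$ otherwise. Hence, for all signs,
$$0<\gamma(B)\le1+\frac{4\sqrt\delta}{1-\sqrt\delta}$$
once $T>n$; positivity holds because the $\alpha_i$ are distinct.

Take $w_t=1$. For the first claim, let the sequences $(\xi_{i,s})_s$ be independent Markov chains with $\mathbb E[\xi_{i,s+1}\mid\xi_{i,s}]=\alpha_i\xi_{i,s}$. Each innovation $\xi_{i,s+1}-\alpha_i\xi_{i,s}$ has conditional variance $\beta_i^2$.

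In the infinite sum $\sum_{s>t}\beta_i^2\alpha_i^{s-t-1}\xi_{i,s}$, the innovation at time $t+l$ has coefficient $\alpha_i^{l-1}$. Given the history up to time $t$, this sum therefore has variance
$$\sum_{l\ge1}\beta_i^2\alpha_i^{2l-2}=1.$$
Truncating at the horizon changes the sum by at most $2\alpha_i^{T-1-t}$. By Lemma 1, every online policy has expected regret at least $(n-o(1))T$ as $T\to\infty$. The same bound then holds for some fixed choice of signs.

For the second claim, take all signs equal to $1$. The $H_2$-optimal controller has $v=0$, and
$$(NBw)_t=\sum_i(1+\alpha_i)(1-\alpha_i^{T-1-t}).$$
Its regret is at least $((2-\delta)^2n^2-o(1))T$. Since $\|w\|^2=T$, both claims follow by taking $\delta$ small. ∎

## Appendix C: Incorporating predictions and delay

We prove Theorem 6. Solving (1) for $v$ gives $v=\Delta u+L_0d$, where $\Delta$ and $L_0$ are block lower triangular and $\Delta$ is invertible. With $M=N+L_0$, the regret is $\|\Delta u+Md\|^2$. The sequence $u$ respects the information constraint exactly when $\Delta u$ does.

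Give block column $s$ of $M$ the label $s-h$. The proof of (2) shows that $\gamma_h(B)=\|MB\|_{\rm H}$ with these labels.

**Predictions.** If $h\ge0$, every corner of $M$ is a submatrix of an original corner of $N$. Theorem 4 applies directly.

**Delay.** Let $h=-k<0$. Cut time into consecutive groups $I_1,I_2,\dots$ of length $k$, the last possibly shorter. Write $M_{ij}$ for the block with rows in $I_i$ and columns in $I_j$. We split $M$ into four parts.

1. The blocks with $j\le i-2$ are causal, so we cancel them.
2. Each $M_{ii}$ lies in a corner. After multiplication by $B$, their direct sum has norm at most $\gamma_h(B)$.
3. Each $M_{i+1,i}$ factors through the state at the start of $I_{i+1}$, so it has rank at most $n$. Its corners are submatrices of corners of $M$. Apply Theorem 4 to each of these blocks separately. They occupy disjoint rows and columns, so the completed part, multiplied by $B$, has norm at most $C\sqrt{\Lambda(n,T)}\,\gamma_h(B)$.
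4. Let $M^+$ consist of the blocks with $j>i$. Its corner at $t$ has rows before time $t$ and columns from time $t-k$ on. Let $p$ be the multiple of $k$ in $(t-k,t]$, and split these columns at $p$ and $p+k$. Apart from zero rows, each of the three pieces is a submatrix both of an original corner of $N$ and of a corner of $M$. Hence $M^+$ has corners of rank at most $3n$, and $\|M^+B\|_{\rm H}\le3\gamma_h(B)$. Apply Theorem 4, using $\Lambda(3n,T)\le3\Lambda(n,T)$.

Adding the four parts gives a causal $X$, independent of $B$, with
$$\|(M+X)B\|^2\le C\Lambda(n,T)\,\gamma_h(B)^2.$$
The policy $u=\Delta^{-1}Xd$ has the required regret. ∎
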